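\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\newtheorem{paRem}{Remark}
\newenvironment{Rem}{\begin{paRem}\rm}{\end{paRem}}
\newcommand{\Ex}{{\sf E}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\hJ}{\widehat{\bf J}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{\hfill\rule{1.5mm}{1.5mm}\medskip}

\begin{document}

\title{Information in a finite Gaussian record\\ for Wiener model identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mahata and Schoukens computed the expected information matrix of a Wiener model with Gaussian input, and its determinant. We ask how much of this information one record of $N$ samples contains, when the linear sub-system has order $n$ and the polynomial nonlinearity has large degree $m$. We assume a zero-mean input whose spectrum is bounded above and below, a fixed stability margin, white Gaussian output noise, $\log(N/n)$ proportional to $m$, and $\log\log N=o(m)$. To leading exponential order, their determinant must be multiplied by two explicit factors, obtained by cutting off the amplitude distribution at $\sqrt{2\log(N/n)}$ standard deviations. For fixed $n$ we find the exact correction in the critical window; it involves the square of the Tracy--Widom distribution function. We also find the worst-case identification error to exponential order. With $N=ne^{cm}$ samples, least squares is uniformly consistent if $c>0.732\ldots$, and no estimator is if $c<0.732\ldots$, even when the nonlinearity is known.

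\medskip\noindent
{\bf Keywords:} Wiener model identification, Sample information matrix, Gaussian input, Determinant, Minimax error.
\end{abstract}

\section{Introduction}

This paper studies the information matrix of one finite Gaussian experiment on a Wiener system. The linear sub-system is rational of order $n$, the nonlinearity is a polynomial of degree $m$, and both numbers may grow with the record length $N$.

The motivation is a formula of Mahata and Schoukens \cite{MS}. They showed that the determinant of the expected information matrix $\bJ$ is the product of a determinant from linear system identification and a factor that depends on the amplitude distribution at the nonlinearity. This is the basis of the D-optimal designs in \cite{MSD}; see \cite{WL} for an asymptotic analysis with process noise. The formula holds for every degree. However, a polynomial of high degree can have nearly all of its Gaussian energy at amplitudes that a record seldom visits. It is then unclear how much of $\det\bJ$ an experiment delivers, and whether any estimator has the accuracy that $\bJ$ predicts.

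The closest earlier work concerns linear regression on independent samples. Tang and Zhou \cite{TZ} observed numerically that Hermite least squares is badly conditioned. Hampton and Doostan \cite{HD} gave coherence bounds that are exponential in the degree. Glasserman and Yu \cite{GY} proved, for an estimator that uses the exact Gram matrix, that the degree can grow only like $\log N$. Weinberger \cite{W} obtained sharp sampling thresholds on the Boolean cube, using the Airy limit of the Hermite kernel to place polynomial energy beyond the amplitude $2\sqrt m$. The role of this amplitude, which corresponds to $e^{2m}$ samples, is therefore not new. These analyses do not involve an unknown filter in front of the polynomial. Chen and Meka \cite{CM} do treat an unknown projection of independent Gaussian vectors, and show that for fixed degree a nearly linear number of samples suffices.

We show that for Wiener models the governing quantity is $N/n$. We obtain a finite-record version of the determinant formula of \cite{MS}, and matching exponential bounds for the worst-case error. The latter show that identification becomes possible at about $ne^{0.732m}$ samples, long before $\bJ$ predicts the worst-case error correctly. We know of no earlier determination of this threshold or of the error exponent. The main tool is a deviation bound that holds simultaneously for all filters of a given order and stability margin, driven by one input record.

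\section{Sample information matrix and its determinant}

Section \ref{SETTING} fixes the model and the assumptions. Section \ref{MAIN} states the results on the determinant, followed by the result on identification error.

\subsection{Model and assumptions}\label{SETTING}

As in \cite{MS}, let
\[
G(z,\theta)=\frac{g_0+g_1z^{-1}+\cdots+g_nz^{-n}}{1+a_1z^{-1}+\cdots+a_nz^{-n}},\qquad w(t)=G(z,\theta)u(t),
\]
with $n\ge1$, and let $\wp$ be a real polynomial of degree at most $m$. We observe
\[
y(t)=f(t)+e(t),\qquad f(t)=\wp(w(t)),\qquad t=1,\ldots,N.
\]
The input, including its past, is known. Constants $\kappa\ge1$ and $0\le r<1$ are fixed throughout.

\begin{Asm}\label{A1}
The input $u$ is zero-mean stationary Gaussian, with spectral density $\kappa^{-1}\le\Phi\le\kappa$. The $e(t)$ are independent standard normal variables, independent of $u$.
\end{Asm}

\begin{Asm}\label{A2}
The poles of $G$ lie in $|z|\le r$.
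\end{Asm}

Let $\mathcal W$ be the class of all such models $f$. We write $\|f\|^2=\Ex f(t)^2$. For an estimate $\hat f$, the error $\|\hat f-f\|^2$ is evaluated on an independent copy of the input.

After one affine normalization of $\wp$ there are $d=m+2n+1$ parameters. Let ${\bf v}_t$ be the gradient of $f(t)$ with respect to them, at the true system. Given the input, the Fisher information is $N\hJ$, where
\[
\hJ=\frac1N\sum_{t=1}^N{\bf v}_t{\bf v}_t^\top,\qquad \bJ=\Ex\hJ.
\]
Whenever these matrices appear we assume that $\bJ$ is nonsingular. Put
\[
\sigma=\Ex w(t)^2,\qquad \xi(t)=w(t)/\sqrt\sigma,\qquad \beta=\Ex\,\wp'(w(t))^2,
\]
and let ${\bf\Sigma}$ be the covariance matrix of ${\bf x}(t)=(\partial G/\partial\theta)u(t)$. By \cite[Theorem 2]{MS}, $\det\bJ$ equals $\beta^{2n}\det{\bf\Sigma}$ times a factor that depends on the input only through $\sigma$.

The asymptotic results use the following regime. It allows $n$ to be fixed, or to be any fixed power $N^\nu$ with $\nu<1$.

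\begin{Asm}\label{A3}
The degree $m$ tends to infinity. The numbers $n,N$, the spectrum and the true system may depend on $m$, and
\[
\frac{\log(N/n)}{2m}\to\tau\in(0,\infty),\qquad \log\log N=o(m).
\]
\end{Asm}

\subsection{Main theoretical results}\label{MAIN}

Let $\gamma$ be the standard normal law and $h_0,h_1,\ldots$ its orthonormal polynomials. For $R>0$ define
\[
P_m(R)=\det\Big[\int_{-R}^Rh_jh_k\,d\gamma\Big]_{j,k=0}^m,\qquad
b(R)=\frac1\beta\Ex\big\{\wp'(w(t))^2\,1_{|\xi(t)|\le R}\big\}.
\]
By Andr\'eief's identity, $P_m(R)$ is the probability that $[-R,R]$ contains all $m+1$ points drawn from the density proportional to $\prod_{j<k}(x_j-x_k)^2\prod_je^{-x_j^2/2}$. This is the eigenvalue density of the Gaussian unitary ensemble.

\begin{Lem}\label{L1}
The truncated matrix $\bJ(R)=\Ex\{{\bf v}_t{\bf v}_t^\top1_{|\xi(t)|\le R}\}$ satisfies
\[
\det\bJ(R)=P_m(R)\,b(R)^{2n}\det\bJ.
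\]
\end{Lem}
\pf See Appendix \ref{PL1}.\eop

The first theorem identifies the truncation that corresponds to a record. Define
\[
\ell=m+\log N,\qquad M^2=2\log(N/n),\qquad M_\pm^2=M^2\pm80\log\ell,\qquad
\Delta=\log\frac{\det\bJ(M_+)}{\det\bJ(M_-)}.
\]

\begin{Thm}\label{T1}
There is $\ell_0=\ell_0(\kappa,r)$ with the following property. Suppose that Assumptions \ref{A1} and \ref{A2} hold, $\ell\ge\ell_0$ and $M_-^2\ge1$. Then, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{LOEWNER}
\hJ\succeq(1-2\ell^{-3})\,\bJ(M_-).
\end{equation}
For each $K>1$, with probability at least $1-1/K-3/\ell$,
\begin{equation}\label{DET}
\Big|\log\frac{\det\hJ}{P_m(M)\,b(M)^{2n}\det\bJ}\Big|\le(K+1)(\Delta+3d\ell^{-3}).
\end{equation}
\end{Thm}
\pf See Appendix \ref{PT1}.\eop

\begin{Rem}
The record may well contain amplitudes near $\sqrt{2\log N}$, and amplitudes above $M_+$ may account for almost all of $\beta$. But far fewer than $n$ samples have such amplitudes, so they inform only a small fraction of the parameter directions. This explains the ratio $N/n$.
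\end{Rem}

For $0<\tau<1$ put
\[
\rho(\tau)=\operatorname{arcosh}\frac1\tau-\sqrt{1-\tau^2},\qquad
I(\tau)=\tau-\frac{\tau^2}4-\frac{\log\tau}2-\frac34,
\]
and put $\rho(\tau)=I(\tau)=0$ for $\tau\ge1$. Let $F_2$ be the Tracy--Widom distribution function \cite{TW}.

\begin{Thm}\label{T2}
Under Assumptions \ref{A1}--\ref{A3},
\begin{equation}\label{LD}
\log\frac{\det\hJ}{\det\bJ}=-m^2I(\tau)+2n\log b(M)+o_P(md).
\end{equation}
If moreover $n$ is fixed and $\log N=2m+2sm^{1/3}+o(m^{1/3})$ with $s\in\R$, then
\begin{equation}\label{EDGE}
\frac{\det\hJ}{b(M)^{2n}\det\bJ}\longrightarrow F_2(s)^2\qquad\mbox{in probability.}
\end{equation}
\end{Thm}
\pf See Appendix \ref{PT2}.\eop

\begin{Rem}
If the true nonlinearity has bounded degree and only the model degree grows, then $b(M)\to1$. At the other extreme, the infimum of $b(M)$ over nonconstant polynomials of degree at most $m$ is $e^{-m\rho(\tau)+o(m)}$, by Lemma \ref{L2} below.
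\end{Rem}

The usual large-sample calculation with $\bJ$ predicts the error $d/N=e^{-2\tau m+o(m)}$. The next theorem gives the true worst-case exponent.

\begin{Thm}\label{T3}
Let Assumptions \ref{A1}--\ref{A3} hold, and fix $\varepsilon>0$.

(a) Let $\hat f\in\mathcal W$ minimize $\sum_t(y(t)-\hat f(t))^2$ over $\mathcal W$ to within an additive error of one. With probability tending to one, uniformly in the true $f\in\mathcal W$,
\[
\|\hat f-f\|^2\le e^{m(\rho(\tau)-2\tau+\varepsilon)}.
\]

(b) For every large $m$ there is a polynomial $\wp$ of degree at most $m$ with the following property. For every estimator, even one that knows $\wp$ and $\Phi$, there is a finite impulse response $G$ of order at most $n$ such that $f=\wp(Gu)$ has $\|f\|\le1$ and, with probability at least $1/3$,
\[
\|\hat f-f\|^2\ge\min\big\{1/5,\ e^{m(\rho(\tau)-2\tau-\varepsilon)}\big\}.
\]
\end{Thm}
\pf See Appendix \ref{PT3}.\eop

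\begin{Rem}
The function $\rho(\tau)-2\tau$ is strictly decreasing, and vanishes at $\tau_*=0.366\ldots$. For $\tau<\tau_*$, no estimator is uniformly consistent over systems with $\|f\|\le1$, although the predicted error $d/N$ is exponentially small. For $\tau_*<\tau<1$, least squares is consistent, but the best worst-case error exceeds the prediction by the factor $e^{m\rho(\tau)+o(m)}$. For $\tau\ge1$ the predicted exponent is correct. In terms of degree, the limit of identification is $m\approx1.366\log(N/n)$.
\end{Rem}

\section{Conclusions}

Under Assumptions \ref{A1}--\ref{A3}, a finite record modifies the determinant formula of \cite{MS} by a random matrix probability and a truncated version of $\beta$, with the accuracy stated in Theorems \ref{T1} and \ref{T2}. The same truncation fixes the exponent of the worst-case error and gives the threshold $N=ne^{(2\tau_*+o(1))m}$.

The constants in Theorem \ref{T1} have not been optimized, and the case $\tau=\tau_*$ is not decided. Inputs with line spectra are not covered. Theorem \ref{T3} concerns a global least squares fit and makes no claim about the cost of computing it.

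\appendix

\section{Proof of Lemma \ref{L1}}\label{PL1}

We use the splitting of ${\bf x}$ from the proof of \cite[Theorem 1]{MS}. The entries of ${\bf v}_t$ are polynomials of degree at most $m$ in $w(t)$, together with the entries of $\wp'(w(t)){\bf x}(t)$. The signal $w$ is a linear combination of the entries of ${\bf x}$. Nonsingularity of $\bJ$ gives ${\bf\Sigma}\succ0$ and $\beta,\sigma>0$. So an invertible linear map takes ${\bf x}(t)$ to a standard normal vector $(\xi(t),\zeta(t))\in\R\times\R^{2n}$. Hence ${\bf v}_t={\bf T}\phi_t$ for a constant $d\times d$ matrix ${\bf T}$, where
\begin{equation}\label{PHI}
\phi_t=\big[\,h_0(\xi(t))\ \cdots\ h_m(\xi(t))\ \ \beta^{-1/2}\wp'(w(t))\zeta(t)^\top\big]^\top.
\end{equation}
By independence of $\xi(t)$ and $\zeta(t)$,
\begin{equation}\label{BLOCK}
\bJ={\bf TT}^\top,\qquad
\bJ(R)={\bf T}\begin{bmatrix}{\bf\Gamma}(R)&0\\0&b(R){\bf I}_{2n}\end{bmatrix}{\bf T}^\top,
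\end{equation}
where ${\bf\Gamma}(R)$ is the matrix in the definition of $P_m(R)$. Taking determinants proves the lemma.

\section{Proof of Theorem \ref{T1}}\label{PT1}

From now on $c,C$ are positive constants that depend only on $\kappa$ and $r$, and $\ell$ is large. The hypothesis $M_-^2\ge1$ implies $n\le N\le e^\ell$. We write $\gamma_k$ for the standard normal law on $\R^k$.

\subsection{Some polynomial inequalities}

Define
\[
\lambda_k(R)=\min\Big\{\int_{-R}^Rp^2d\gamma:\ \deg p\le k,\ \int p^2d\gamma=1\Big\},\qquad \mu=R^2/4.
\]
Part (ii) of the next lemma uses the standard method of weighted potential theory \cite{ST}. The rate $I$ is a case of the hard-wall calculation of Dean and Majumdar \cite{DM}.

\begin{Lem}\label{L2}
(i) If $\deg p\le k$ and $0<s_1\le\infty$, then
\begin{equation}\label{OUT}
\int_{R<|x|<R\cosh(s_1/2)}p^2d\gamma\le\Big(\sup_{0<s<s_1}e^{(k+1)s-\mu\sinh s}\Big)\int_{-R}^Rp^2d\gamma.
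\end{equation}
In particular, $1/\lambda_k(R)\le1+\exp\{(k+1)\rho(\mu/(k+1))\}$.

(ii) If $k\to\infty$ and $\mu/k\to\tau\in(0,\infty)$, then
\[
k^{-1}\log\lambda_k(R)\to-\rho(\tau),\qquad k^{-2}\log P_k(R)\to-I(\tau).
\]
\end{Lem}

\pf (i) Put $x=R(z+z^{-1})/2$ and
\[
F(z)=z^kp(x)\sqrt{1-z^2}\;e^{-\mu(1+z^2)/2}.
\]
This function is analytic in the unit disc and continuous on its closure. At $z=e^{i\varphi}$ we have $|F|^2=2|\sin\varphi|\,p(x)^2e^{-x^2/2}$, so
\begin{equation}\label{HARDY}
\int_0^{2\pi}|F(e^{i\varphi})|^2d\varphi=\frac4R\int_{-R}^Rp^2e^{-x^2/2}dx.
\end{equation}
At $z=\pm e^{-s/2}$ we have $x=\pm R\cosh(s/2)$ and
\[
p(x)^2e^{-x^2/2}|dx|=\frac R2\,F(z)^2e^{(k+1)s-\mu\sinh s}|dz|.
\]
The Fej\'er--Riesz inequality $\int_{-1}^1|F|^2dz\le\frac12\int_0^{2\pi}|F(e^{i\varphi})|^2d\varphi$ \cite[Theorem 3.13]{D} now gives (\ref{OUT}). The bound on $\lambda_k$ follows because $\sup_{s>0}(s-\tau\sinh s)=\rho(\tau)$.

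(ii) Part (i) gives the lower bound for $\lambda_k$. If $\tau\ge1$, both claims follow from it and from $\lambda_k^{k+1}\le P_k\le1$. Let $\tau<1$, and let $\nu$ be the image under $\cos$ of the probability measure $(1-\tau\cos2\varphi)d\varphi/\pi$ on $[0,\pi]$. For $y=(z+z^{-1})/2$ with $0<|z|\le1$, write $y-\cos\varphi=(1-ze^{i\varphi})(1-ze^{-i\varphi})/(2z)$ and expand the logarithm. This gives
\[
U(y):=\int\log|y-y'|\,d\nu(y')=-\log|2z|+\tfrac\tau2\operatorname{Re}z^2.
\]
Thus $2U(y)-2\tau y^2+\log4+\tau$ vanishes on $[-1,1]$, and equals $s-\tau\sinh s$ at $y=\cosh(s/2)$.

Let $y_j$ be the $j/k$ quantile of $\nu$, and put $p(x)=\prod_{j=1}^k(x-Ry_j)$. The functions $k^{-1}\sum_j\log|y-y_j|$ converge to $U$ locally uniformly on $y>1$. They are at most $U+o(1)$ uniformly on $[-1,1]$, by continuity of $U$ and the principle of descent \cite[Theorem I.6.8]{ST}. Therefore
\begin{equation}\label{MONIC}
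\int_{-R}^Rp^2d\gamma\le\mu^ke^{-\mu+o(k)},\qquad
\int p^2d\gamma\ge\mu^ke^{-\mu+k\rho(\tau)+o(k)}.
\end{equation}
This proves the limit for $\lambda_k$.

By Gram--Schmidt, $P_k(R)=\prod_{j=0}^k\pi_j$, where $j!\,\pi_j$ is the minimum of $\int_{-R}^Rp^2d\gamma$ over monic $p$ of degree $j$. We have $\lambda_j(R)\le\pi_j\le1$, so $k^{-1}\log\pi_j$ is uniformly bounded. Let $j/k\to y$. If $y<\tau$, then eventually $\pi_j\ge1/2$. If $y>\tau$, then $j!\,\pi_j=\mu^je^{-\mu+o(k)}$. Indeed, the upper bound is (\ref{MONIC}) in degree $j$, and the lower bound follows from (\ref{HARDY}) and $F(0)^2=\mu^je^{-\mu}$. Stirling's formula and bounded convergence give
\[
k^{-2}\log P_k(R)\to-\int_\tau^1\big(y\log(y/\tau)-y+\tau\big)dy=-I(\tau).
\]
\eop

Since $\rho(\tau)\le\log(2/\tau)$ for $\tau<1$, we also have
\begin{equation}\label{CRUDE}
\lambda_m(R)\ge\lambda_{m+1}(R)\ge e^{-C\ell\log\ell}\qquad(R\ge1).
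\end{equation}

\subsection{A deviation bound for all filters}\label{DEV}

Let $\mathcal H$ be the set of real proper rational $2\times1$ filters $H$ that have a common denominator of degree $2n$ with roots in $|z|\le r$, and for which $Hu(t)$ has law $\gamma_2$.

A narrowband filter produces few effectively independent samples, so a single union bound over $\mathcal H$ is too weak. We instead expose the frequency bands in order of decreasing gain. For linear $\psi$, bounds of the following kind are known from chaining for structured random matrices \cite{KMR}.

\begin{Lem}\label{L3}
Let $\Psi$ be a fixed family of at most $e^{\ell^7}$ real $1$-Lipschitz functions on $\R^2$. With probability at least $1-e^{-\ell}$, for all $H\in\mathcal H$ and $\psi\in\Psi$,
\[
\bigg|\Big(\frac1N\sum_{t=1}^N\psi(Hu(t))^2\Big)^{1/2}-\Big(\int\psi^2d\gamma_2\Big)^{1/2}\bigg|\le\ell^6\sqrt{n/N}.
\]
\end{Lem}

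\pf {\em Step 1: local gains.} Divide $[0,\pi]$ into $L=\lceil32\pi n/(1-r)\rceil$ equal cells $Q_q$, with centres $\omega_q$ and half-length $\eta=\pi/(2L)$. Let $A_q$ be the maximum of $|H(e^{i\omega})|$ over complex $\omega$ with $|\omega-\omega_q|\le4\eta$. We claim the Plancherel--P\'olya type bound
\begin{equation}\label{PP}
\sum_qA_q^2\le CL.
\end{equation}
The mean of $|H|^2$ on the unit circle is at most $2\kappa$. The same holds on larger circles, since $H$ is stable and proper. Let $\mathcal B$ be the Blaschke product whose zeros are the roots of the denominator, so that $\mathcal BH$ is analytic in the unit disc. On $|z|=e^{-y}$ with $0\le y\le8\eta$, each factor of $\mathcal B$ has modulus at least $1-2y/(1-r)\ge1-1/(4n)$. Hence $|\mathcal B|\ge1/2$ there, and the mean of $|H|^2$ is at most $8\kappa$.

By subharmonicity, $A_q^2$ is at most $C\eta^{-2}$ times the area integral of $|H(e^{i\omega})|^2$ over $|\omega-\omega_q|\le8\eta$. These discs have bounded overlap and lie in a strip of width $16\eta$. Summing proves (\ref{PP}).

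{\em Step 2: discretization.} Use the spectral representation $u(t)=\int e^{it\omega}dZ(\omega)$ to define
\[
u_{qk}(t)=\int_{Q_q}e^{it\omega}\Big(\frac{\omega-\omega_q}\eta\Big)^kdZ(\omega),\qquad k\ge0.
\]
Processes belonging to different cells are independent. Taylor expansion and Cauchy's estimate give
\[
Hu(t)=2\operatorname{Re}\sum_{q,k}c_{qk}u_{qk}(t),\qquad c_{qk}\in\mathbb C^2,\quad|c_{qk}|\le A_q4^{-k}.
\]
Almost surely both sides are continuous in the coefficients of $H$, so the identity holds for all $H$ at once.

Let $k_0=\lceil2\ell^3\rceil$. Put $\tilde c_{qk}=0$ for $k>k_0$. For $k\le k_0$, obtain $\tilde c_{qk}$ by rounding real and imaginary parts towards zero to multiples of $4^{-k_0}$. Call the resulting filter $\tilde H$. Then $|\tilde H|\le2A_q$ on $Q_q$, and
\[
|c_{qk}-\tilde c_{qk}|\le C\sqrt L\,2^{-k_0}2^{-k}.
\]
As $H$ varies, the restriction of $\tilde H$ to a given cell takes at most $(C\sqrt L4^{k_0})^{4(k_0+1)}\le e^{\ell^7}$ values.

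By Markov's inequality, $\sum_{t=1}^N\sum_{q,k}2^{-k}|u_{qk}(t)|\le e^{4\ell}$ except with probability $Ce^{-2\ell}$. On this event, for all $H$ and $1\le t\le N$,
\begin{equation}\label{APPROX}
|Hu(t)|\le e^{5\ell},\qquad|Hu(t)-\tilde Hu(t)|\le e^{-\ell^3}.
\end{equation}
Also $(\Ex|Hu(t)-\tilde Hu(t)|^2)^{1/2}\le e^{-\ell^3}$.

{\em Step 3: conditioning on bands.} For a given $H$, order the cells by decreasing $A_q$. For $0\le j\le j_*=\lceil\log_2L\rceil$, let $S_j$ consist of the first $\min(2^j,L)$ cells, and let $S_{-1}$ be empty. Let $Y_j$ be the part of $\tilde Hu$ coming from the cells in $S_j$. The process $X_j=Y_j-Y_{j-1}$ is independent of $Y_{j-1}$. By (\ref{PP}), its spectral density has norm at most $v_j=CL2^{-j}$. The same bound holds for the covariance matrix of $(X_j(t))_{t=1}^N\in\R^{2N}$.

For a $2\times2$ matrix $B$ define
\[
V_j(B)=\Big(\sum_{t=1}^N\int\psi(Y_j(t)+Bx)^2d\gamma_2(x)\Big)^{1/2},\qquad
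\bar V_j(B)=\Ex\{V_j(B)^2\mid Y_{j-1}\}^{1/2}.
\]
Both are $\sqrt N$-Lipschitz in $B$ for the Frobenius norm. Given $Y_{j-1}$, the variable $V_j(B)$ is a $1$-Lipschitz function of $(X_j(t))_{t=1}^N$. By the Gaussian Poincar\'e and concentration inequalities \cite[Theorems 3.20 and 5.6]{BLM}, its conditional variance is at most $v_j$, and it deviates from its conditional mean by more than $x\sqrt{v_j}$ with probability at most $2e^{-x^2/2}$. Taking $x=2^{j/2}\ell^4$, we obtain
\begin{equation}\label{STEP}
|V_j(B)-\bar V_j(B)|\le(1+x)\sqrt{v_j}\le C\ell^4\sqrt n
\end{equation}
except with probability $2\exp(-2^{j-1}\ell^8)$.

The event (\ref{STEP}) depends on $H$ only through $S_{j-1}$, $S_j$ and the restriction of $\tilde H$ to $S_j$. These data have at most $(2Le^{\ell^7})^{2^j}$ possible values. Take a union bound over them, over $j$, over $\psi\in\Psi$, and over a grid of at most $(CN)^4$ matrices of mesh $1/N$ covering $\|B\|\le2$. The total failure probability is at most $e^{-2\ell}$. By the Lipschitz property, (\ref{STEP}) then holds for all $\|B\|\le2$, with a larger $C$.

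Let $B_j$ be the square root of the covariance matrix of $\tilde Hu(t)-Y_j(t)$. Then $\|B_j\|\le2$, $B_{j_*}=0$, and $\bar V_j(B_j)=V_{j-1}(B_{j-1})$. Moreover,
\[
V_{j_*}(0)^2=\sum_t\psi(\tilde Hu(t))^2,\qquad V_{-1}(B_{-1})^2=N\,\Ex\,\psi(\tilde Hu(t))^2.
\]
Summing (\ref{STEP}) over the at most $C\ell$ steps shows that the square roots of these two quantities differ by at most $C\ell^5\sqrt n$. Divide by $\sqrt N$, and use Step 2 to replace $\tilde H$ by $H$.\eop

Put $M_0^2=M^2-64\log\ell$ and $\delta=\ell^{-3}$.

\begin{Lem}\label{L4}
With probability at least $1-e^{-\ell}$, for all $H\in\mathcal H$ and all polynomials $p$ on $\R^2$ of degree at most $m$,
\[
\frac1N\sum_{t=1}^Np(Hu(t))^2\,1_{|Hu(t)|\le M_+}\ge(1-\delta)\int_{|x|\le M_0}p^2d\gamma_2.
\]
\end{Lem}

\pf Let $\mathcal D$ be the disc of radius $M_0+1/M_0\le M_+$ about the origin. Put $\chi(x)=\min\{1,M_0\operatorname{dist}(x,\mathcal D^c)\}$, which equals one for $|x|\le M_0$. Normalize $\max_{\mathcal D}|p|=1$.

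Kellogg's inequality \cite{K} states that $\max|\nabla p|\le m^2\max|p|$ on the unit ball. Hence $|\nabla p|\le\ell^2$ on $\mathcal D$, and $p\chi$ is $2\ell^2$-Lipschitz. Near a maximum point of $|p|$ there is a disc of radius $1/(8\ell^2)$ on which $|p|\ge1/2$ and $\chi\ge1/(8\ell^2)$. Since $|x|^2\le M_0^2+3$ on $\mathcal D$,
\[
\Big(\int p^2\chi^2d\gamma_2\Big)^{1/2}\ge c\ell^{-4}e^{-M_0^2/4}=c\ell^{12}\sqrt{n/N}.
\]
The normalized polynomials have a $1/N$-net, in the maximum norm on $\mathcal D$, of size at most $(3N)^{(m+1)^2}\le e^{\ell^7}$. Apply Lemma \ref{L3} to $p\chi/(2\ell^2)$ for $p$ in the net. For every normalized $p$, the empirical and Gaussian root mean squares of $p\chi$ then differ by at most $3\ell^8\sqrt{n/N}$. This is a relative error of at most $C\ell^{-4}$, which proves the lemma.\eop

\subsection{Proof of the matrix inequality}

Write $\bJ_\pm=\bJ(M_\pm)$, and let $\hJ_0\preceq\hJ$ be the part of $\hJ$ contributed by the times with $|\xi(t)|\le M_+$.

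The entries of $\partial G/\partial\theta$ have the squared denominator of $G$ as a common denominator. By (\ref{PHI}), every linear combination of the entries of ${\bf v}_t$ therefore equals $p(Hu(t))$, where $H\in\mathcal H$, the first entry of $Hu$ is $\xi$, and $p(x)=p_0(x_1)+p_1(x_1)x_2$ has degree at most $m$.

The disc $|x|\le M_0$ contains the rectangle $|x_1|\le M_-$, $|x_2|\le4\sqrt{\log\ell}$. On this rectangle the cross term in $p^2$ integrates to zero. The restriction on $x_2$ removes at most a fraction $\delta$ of its zeroth and second moments. On the event of Lemma \ref{L4} we thus have
\begin{equation}\label{INNER}
\hJ_0\succeq(1-2\delta)\bJ_-.
\end{equation}
This proves (\ref{LOEWNER}).

\subsection{Proof of the bound for the determinant}

Since $\bJ_-\preceq\bJ(M)\preceq\bJ_+$, (\ref{INNER}) gives
\begin{equation}\label{DETLOW}
\log\det\hJ\ge\log\det\bJ(M)-\Delta-3\delta d.
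\end{equation}
For the other direction put ${\bf X}=\bJ_+^{-1/2}\hJ_0\bJ_+^{-1/2}$ and ${\bf Y}=\bJ_+^{-1/2}\hJ\bJ_+^{-1/2}$. The inequality $1-x\le-\log x$ gives $d-\tr(\bJ_+^{-1}\bJ_-)\le\Delta$. So $d-\tr{\bf X}\le\Delta+2\delta d$ whenever (\ref{INNER}) holds. As $\Ex\tr{\bf X}=d$,
\[
\Ex(\tr{\bf X}-d)_+=\Ex(d-\tr{\bf X})_+\le\Delta+2\delta d+de^{-\ell}\le\Delta+3\delta d.
\]
Let $k$ be the number of times with $|\xi(t)|>M_+$. Then $\Ex k\le Ne^{-M_+^2/2}=n\ell^{-40}$. By (\ref{BLOCK}), $\Ex\tr{\bf Y}\le d/\lambda_m(M_+)$. Markov's inequality and (\ref{CRUDE}) show that, except with probability $1/K+2/\ell$,
\[
\tr{\bf X}-d\le K(\Delta+3\delta d),\qquad k\le n\ell^{-39},\qquad\tr{\bf Y}\le e^{\ell^2}.
\]
The matrix ${\bf Y}-{\bf X}$ has rank at most $k$. Hence the $(j+k)$th largest eigenvalue of ${\bf Y}$ is at most the $j$th largest eigenvalue of ${\bf X}$. Using $\log x\le x-1$ for these $d-k$ eigenvalues,
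\[
\log\det{\bf Y}\le k\ell^2+\tr{\bf X}-(d-k)\le\delta d+K(\Delta+3\delta d).
\]
Finally, $\log\det\hJ\le\log\det\bJ(M)+\Delta+\log\det{\bf Y}$. Together with (\ref{DETLOW}) and Lemma \ref{L1}, this proves (\ref{DET}).

\section{Proof of Theorem \ref{T2}}\label{PT2}

Under Assumption \ref{A3} we have $\log\ell=o(m)$. Thus $M^2/(4m)$ and $M_\pm^2/(4m)$ all tend to $\tau$, and Theorem \ref{T1} applies. By Lemma \ref{L2}(ii), $\log P_m=-m^2I(\tau)+o(m^2)$ at each of the three levels. Apply (\ref{OUT}) to $\wp'(\sqrt\sigma x)$ with $R=M_-$ and $\cosh(s_1/2)=M_+/M_-$. Since $s_1\to0$, we get $\log(b(M_+)/b(M_-))=o(m)$. Hence $\Delta=o(md)$, and (\ref{DET}) gives (\ref{LD}).

In the setting of (\ref{EDGE}), each of $M,M_\pm$ has the form
\[
R=2\sqrt{m+1}+(s+o(1))(m+1)^{-1/6}.
\]
For such $R$, the largest eigenvalue of the Gaussian unitary ensemble of size $m+1$ is at most $R$ with probability tending to $F_2(s)>0$ \cite{TW}. The smallest eigenvalue behaves symmetrically, and the two are asymptotically independent on this scale \cite{BDN,B}. Therefore $P_m(R)\to F_2(s)^2$.

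The eigenvalues of ${\bf\Gamma}(M_+)^{-1}{\bf\Gamma}(M_-)$ lie in $(0,1]$, so each is at least their product. This gives $b(M_-)/b(M_+)\ge P_m(M_-)/P_m(M_+)$, and hence
\[
\Delta\le(2n+1)\log\frac{P_m(M_+)}{P_m(M_-)}\to0.
\]
Also $d\ell^{-3}\to0$, so (\ref{DET}) gives (\ref{EDGE}).

\section{Proof of Theorem \ref{T3}}\label{PT3}

\subsection{The upper bound}

The linear parts of any two models in $\mathcal W$ lie in a two-dimensional space of filters with a common denominator of degree $2n$. So the difference of the models is $D(t)=p(Hu(t))$, with $H\in\mathcal H$, $\deg p\le m$ and $\|D\|^2=\int p^2d\gamma_2$. Write $|D|$ for the Euclidean norm of $(D(t))_{t=1}^N$, and put $\lambda=\lambda_{m+1}(M_0)$.

Regard $p$ as a function on $\R^3$ that ignores the last coordinate. In polar coordinates, apply the definition of $\lambda$ to the polynomial $s\mapsto s\,p(s{\bf n})$ for each unit vector ${\bf n}$. This gives
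\[
\int_{|x|\le M_0}p^2d\gamma_2\ge\int_{|x|\le M_0}p^2d\gamma_3\ge\lambda\|D\|^2.
\]
By Lemma \ref{L4}, with probability tending to one, all such $D$ satisfy
\begin{equation}\label{NORM}
|D|^2\ge\tfrac12N\lambda\|D\|^2.
\end{equation}

Next we bound the correlation with the noise. Condition on an input for which (\ref{APPROX}) and (\ref{NORM}) hold, and suppose $\|D\|=1$. From $|h_k(x)|\le(|x|+\sqrt k)^k$ and $h_k'=\sqrt k\,h_{k-1}$, we get $|p|+|\nabla p|\le e^{8\ell^2}$ on $|x|\le e^{6\ell}$. Replace $H$ by $\tilde H$, and $p$ by a point of an $e^{-\ell^3}$-net of the unit sphere of polynomials of degree at most $m$ in $L^2(\gamma_2)$. The resulting vector $\tilde D$ satisfies $|D-\tilde D|\le e^{-\ell^3/2}$, and it belongs to a list of at most $e^{n\ell^8}$ vectors determined by $u$.

By the Gaussian tail bound, with probability tending to one, $|e|\le N$ and $|\langle e,\tilde D\rangle|\le2\ell^4\sqrt n\,|\tilde D|$ for every vector in the list. By (\ref{NORM}) and (\ref{CRUDE}), $|D|\ge e^{-\ell^2}$, so the rounding error can be absorbed:
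\[
|\langle e,D\rangle|\le3\ell^4\sqrt n\,|D|.
\]
By homogeneity this holds without the normalization $\|D\|=1$.

For $D=\hat f-f$, the least squares property gives $|D|^2\le2\langle e,D\rangle+1$. Hence $|D|^2\le49n\ell^8$. By (\ref{NORM}) and Lemma \ref{L2}(ii),
\[
\|\hat f-f\|^2\le\frac{98\,n\ell^8}{N\lambda}=e^{m(\rho(\tau)-2\tau+o(1))}.
\]
None of the events used depends on $f$. This proves (a).

\subsection{The lower bound}

If $\tau<1$, let $p$ attain the minimum defining $\lambda:=\lambda_m(M_+)$. If $\tau\ge1$, let $p(x)=x$ and $\lambda=1$. In both cases
\[
\int p^2d\gamma=1,\qquad\int_{-M_+}^{M_+}p^2d\gamma\le\lambda=e^{-m\rho(\tau)+o(m)}.
\]
Put $\alpha=e^{-M_+^2/2}=n/(N\ell^{40})$, so that $\gamma\{|x|>M_+\}\le\alpha$. In the first case $|\int p\,d\gamma|\le\sqrt\lambda+\sqrt\alpha\to0$, and in the second the mean is zero. Thus $\operatorname{Var}_\gamma p\ge4/5$ for large $m$. Take
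\[
\wp=ap,\qquad a^2=\min\{1,\ n/(N\lambda\ell)\}.
\]

The finite impulse response filters of order at most $n$ form a Euclidean space of dimension $n+1$ under output covariance. Choose a maximal family of unit vectors $G_1,\ldots,G_k$ whose pairwise inner products have modulus at most $1/2$, starting with three vectors in a plane. The associated double caps cover the sphere, and each has normalized measure at most $2e^{-(n+1)/8}$ \cite[Lemma 2.2]{Ba}. Hence $k\ge3$ and $\log k\ge cn$.

Put $f_j=\wp(G_ju)$, so that $\|f_j\|=a\le1$. For jointly standard normal variables with correlation $\varrho$, Mehler's formula gives $\Ex\,h_s(\xi)h_{s'}(\xi')=\varrho^s1_{s=s'}$. Therefore
\begin{equation}\label{SEP}
\|f_i-f_j\|^2\ge a^2\operatorname{Var}_\gamma p\ge4a^2/5\qquad(i\ne j).
\end{equation}

Let $j$ be uniformly distributed and independent of $u$ and $e$. Let $\mathcal I$ be its mutual information with the data. For any law $Q$ on $\R$, $\mathcal I$ is at most the mean Kullback--Leibler divergence of the law of $y$, given $(u,j)$, from $Q^{\otimes N}$. Choose $Q=(1-\alpha)\mathcal N(0,1)+\alpha\mathcal N(0,1/\alpha)$. Bounding $Q$ below by either component gives
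\[
\operatorname{KL}\big(\mathcal N(x,1)\,\|\,Q\big)\le\min\Big\{\frac{x^2}2+2\alpha,\ \ \frac32\log\frac1\alpha+\frac{\alpha x^2}2\Big\}.
\]
Apply this with $x=f_j(t)$, using the first bound when $|G_ju(t)|\le M_+$ and the second otherwise. Each $G_ju(t)$ has law $\gamma$, so
\[
\mathcal I\le N\Big(\frac{a^2\lambda}2+\frac52\alpha+\frac32\alpha\log\frac1\alpha\Big)\le\frac n\ell.
\]
By Fano's inequality, every rule for recovering $j$ fails with probability at least
\[
1-\frac{\mathcal I+\log2}{\log k}\ge1-\frac{\log2}{\log3}-\frac C\ell>\frac13.
\]
Apply this to the rule that selects the $f_j$ nearest to $\hat f$. By (\ref{SEP}), a failure implies $\|\hat f-f_j\|^2\ge a^2/5$. Hence this inequality has probability at least $1/3$ for some $j$. Since $n/(N\lambda\ell)=e^{m(\rho(\tau)-2\tau+o(1))}$, part (b) follows.

\begin{thebibliography}{99}

\bibitem{Ba} K. Ball. An elementary introduction to modern convex geometry. In {\em Flavors of Geometry}, pages 1--58. Cambridge University Press, 1997.

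\bibitem{BDN} P. Bianchi, M. Debbah, and J. Najim. Asymptotic independence in the spectrum of the Gaussian unitary ensemble. {\em Electron. Commun. Probab.}, 15:376--395, 2010.

\bibitem{B} F. Bornemann. Asymptotic independence of the extreme eigenvalues of GUE. arXiv:0902.3870, 2009.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CM} S. Chen and R. Meka. Learning polynomials in few relevant dimensions. In {\em Conference on Learning Theory}, 2020.

\bibitem{DM} D. S. Dean and S. N. Majumdar. Extreme value statistics of eigenvalues of Gaussian random matrices. {\em Phys. Rev. E}, 77:041108, 2008.

\bibitem{D} P. L. Duren. {\em Theory of $H^p$ Spaces}. Academic Press, 1970.

\bibitem{GY} P. Glasserman and B. Yu. Number of paths versus number of basis functions in American option pricing. {\em Ann. Appl. Probab.}, 14:2090--2119, 2004.

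\bibitem{HD} J. Hampton and A. Doostan. Coherence motivated sampling and convergence analysis of least-squares polynomial chaos regression. arXiv:1410.1931, 2014.

\bibitem{K} O. D. Kellogg. On bounded polynomials in several variables. {\em Math. Z.}, 27:55--64, 1928.

\bibitem{KMR} F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. {\em Comm. Pure Appl. Math.}, 67:1877--1904, 2014.

\bibitem{MS} K. Mahata and J. Schoukens. Gaussian information matrix for Wiener model identification. arXiv:1510.03013, 2015.

\bibitem{MSD} K. Mahata, J. Schoukens, and A. De Cock. Information matrix and D-optimal design with Gaussian inputs for Wiener model identification. {\em Automatica}, 69:65--77, 2016.

\bibitem{ST} E. B. Saff and V. Totik. {\em Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem{TZ} T. Tang and T. Zhou. On discrete least square projection in unbounded domain with random evaluations and its application to parametric uncertainty quantification. arXiv:1403.6579, 2014.

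\bibitem{TW} C. A. Tracy and H. Widom. Level-spacing distributions and the Airy kernel. {\em Comm. Math. Phys.}, 159:151--174, 1994.

\bibitem{WL} B. Wahlberg and L. Ljung. Algorithms and performance analysis for stochastic Wiener system identification. arXiv:1805.09102, 2018.

\bibitem{W} T. Weinberger. Subspace uncertainty and sharp sampling thresholds on the Boolean cube. arXiv:2610.12358, 2026.

\end{thebibliography}
\end{document}
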